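\documentclass[aps,pra,preprint]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ex}[1]{\mathbb{E}_{#1}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{An elementary proof of the finite-length leakage bound for modular wire-tap codes and private dense coding}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Wu, Long, and Hayashi bounded the information leakage of a modular code for a classical-quantum wire-tap channel in terms of a sandwiched R\'enyi mutual information.
Their argument quotes Dupuis's privacy amplification theorem, which has been proved by complex interpolation and, more recently, by convex duality for measured smooth entropies.
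We give a short proof that needs neither tool: we cut the eigenvalues of positive operators at a threshold and integrate over the threshold.
The proof gives the original constant under the original assumptions, namely finite-dimensional systems, a uniform message, and any balanced universal hash family.
We then derive the finite-length security of private dense coding with independent copies of a general preshared state, correcting a misprinted prefactor in its statement.
\end{abstract}

\maketitle

\section{Introduction}
Dense coding \cite{BW} can hide a message as well as transmit it, because half of a Bell state carries no trace of the unitary applied to it.
With an imperfect preshared state, some information reaches an eavesdropper and has to be removed by coding.
Wu, Long, and Hayashi \cite{WLH} formulated this task as private dense coding (PDC).
Their finite-length analysis rests on one bound \cite[Theorem 1]{WLH}, which controls the leakage of a classical-quantum (cq) wire-tap code built from an arbitrary error correcting code and a balanced universal hash family.
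The secrecy of their protocol \cite[Theorem 3]{WLH} is an application of that bound.

The difficult step of the bound is not proved in \cite{WLH}. It is quoted from Dupuis \cite{Dupuis}, and existing studies offer two routes to it.
Dupuis passes from the trace norm to a Schatten norm by H\"older's inequality. He then applies the three-line theorem to a function built from complex powers of the state and of optimal dual operators.
Regula and Tomamichel \cite{RT} instead prove a leftover hash lemma for a measured smooth collision entropy, using the Bures inner product and a variational formula with Hermitian smoothing.
Regula and Cheng \cite{RC} shortened the passage from that lemma to R\'enyi entropies by rewriting it, through Lagrange duality, as a testing problem with a quadratic constraint.
The second route yields measured R\'enyi entropies, from which the sandwiched form follows by data processing.

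Both routes apply a second-moment estimate to operators that need not be positive.
This is harmless when two distinct inputs collide with probability exactly $1/\sM'$, where $\sM'$ is the number of hash values, and the basic hashing results of \cite{Dupuis,RT,RC} assume this equality.
However, the bound in \cite{WLH} assumes only that the probability is at most $1/\sM'$, and then the estimate can fail for such operators (Appendix \ref{AppA}).
Tan, Regula, and Tomamichel \cite{TRT} extended the second route to this case at a cost of one bit, and \cite[Corollary 9]{RC} also has a separate variant for it.

In this paper, we prove the bound of \cite{WLH} using the second moment of positive operators only.
We split each operator into its parts below and above a threshold.
The lower part is controlled by the collision probability, and the upper part by the triangle inequality.
One scalar integral over the threshold then gives exactly the required constant.
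The whole proof is in Section \ref{S3B}, and its most advanced ingredient is H\"older's inequality for matrices.
Since we keep the reference state arbitrary, the application to PDC is a substitution, and the minimax and additivity arguments of \cite{WLH} are not needed.

The ingredients have the following origins.
The reduction by H\"older's inequality and the choice of the two endpoint estimates are those of Dupuis \cite{Dupuis}.
The second-moment calculation is the usual one of leftover hashing \cite{Renner,TSSR}.
Truncation at a single threshold gives R\'enyi bounds for classical side information \cite{Hayashi}.
Integrating the cost of an optimal splitting is the real interpolation method in the form due to Peetre \cite{Peetre}, \cite[Section 5.2]{BL}, and our cost is Huber's function \cite{Huber}.
Truncation also gives moment inequalities of von Bahr--Esseen type for pairwise independent variables \cite{CBS,Pinelis}, of which a noncommutative version appears in \cite{NC}.
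Our contribution is to observe that this device, applied to the sandwiched operators, preserves positivity and proves the leakage bound with no loss.

Section \ref{S2} recalls the model and fixes notation.
Section \ref{S3} proves the leakage bound and specializes it to symmetric channels.
Section \ref{S4} treats error verification, and Section \ref{S5} derives the performance of the PDC protocol.
Section \ref{S6} discusses the scope of the proof.
Appendices \ref{AppA} and \ref{AppB} contain two examples, on which no proof depends.

\section{Private dense coding model}\label{S2}
\subsection{General model description}
Throughout, sets are finite, quantum systems are finite-dimensional, and logarithms have base $2$.
We write $P_{\ca{X}}$ for the uniform distribution on a set $\ca{X}$, regarded also as a diagonal state.

In the model of \cite{WLH}, the systems $A^n$, $B^n$, and $E^n$ of a state $\tau_{ABE}^{\otimes n}$ belong to Alice, Bob, and Eve, respectively.
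A finite group $G$ acts on $A$, whose dimension is $d_A$, through a projective unitary representation $\{U_g\}_{g\in G}$.
To send a uniform message $M\in\ca{M}$, Alice applies one of these unitaries to each copy of $A$ and transmits it through a channel $\Lambda_A$.
An authenticated public channel is also available.
Bob computes an estimate $\hat{M}$ and either accepts it or aborts.
A protocol is judged by three numbers.
\begin{description}
\item[(C)] Completeness: $\epsilon_C$ is the probability of aborting when Eve does not interfere.
\item[(S1)] Secrecy: when Eve keeps the transmitted systems, let $\bar{E}$ consist of $A^n$, $E^n$, and Alice's public messages. Then
\begin{align}
\epsilon_E=d(M;\bar{E}):=\min_{\sigma_{\bar{E}}}\norm{\tau_{M\bar{E}}-P_{\ca{M}}\otimes\sigma_{\bar{E}}}_1,
\end{align}
where $\tau_{M\bar E}$ is the final state and the minimum is over states.
\item[(S2)] Reliability: $\epsilon_B$ is the largest probability of accepting, conditioned on $M=m$ and $\hat{M}=\hat{m}$ with $m\neq\hat{m}$.
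\end{description}
We write $\bar{d}(M;\bar{E})$ for the above norm with $\sigma_{\bar{E}}=\tau_{\bar{E}}$, so that $d\le\bar{d}$.

\subsection{Information quantities}
For $0<t\le1$ and positive semidefinite operators $\rho,\sigma$, put
\begin{align}
\Xi_{1+t}(\rho\|\sigma):=\tr\Big(\sigma^{-\frac{t}{2(1+t)}}\rho\,\sigma^{-\frac{t}{2(1+t)}}\Big)^{1+t}.
\end{align}
Inverses are taken on the support of $\sigma$, and the value is $+\infty$ unless this support contains that of $\rho$.
By its definition, $\Xi_{1+t}$ is multiplicative under tensor products and is unchanged when both arguments are conjugated by the same unitary.
For a cq channel $x\mapsto W_E(x)$ with input distribution $P$, and for a state $\tau_{AE}$, the sandwiched R\'enyi mutual information and conditional entropy are defined by
\begin{align}
2^{t\tilde{I}^{\downarrow}_{1+t}(X;E|W_E\times P)}&:=\inf_{\sigma}\sum_x P(x)\,\Xi_{1+t}(W_E(x)\|\sigma),\label{defI}\\
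2^{-t\tilde{H}^{\uparrow}_{1+t}(A|E|\tau_{AE})}&:=\inf_{\sigma}\Xi_{1+t}(\tau_{AE}\|I_A\otimes\sigma),\label{defH}
\end{align}
where $\sigma$ runs over the states of $E$.
At $t=0$, an exponent that carries the factor $t$ is read as zero.

We write $\norm{F}_p:=(\tr|F|^p)^{1/p}$ and use two textbook facts \cite{Bhatia}.
The first is that $\sum_i|F_{ii}|\le\norm{F}_1$ in every orthonormal basis.
The second is H\"older's inequality, $\norm{F_1F_2F_3}_1\le\prod_i\norm{F_i}_{p_i}$ for $p_i\ge1$ with $\sum_i1/p_i=1$.

\section{Modular code for quantum wire-tap channel}\label{S3}
\subsection{Modular code construction}
Let $W_E$ be the cq channel to Eve, with input set $\ca{X}$.
Let $\ca{L}\subset\ca{X}$ be any set of $\sL_1$ codewords, and let $\ca{M}'$ be a set of $\sM'$ messages.
A family of functions $f_s:\ca{L}\to\ca{M}'$ with a uniform seed $S$ is a balanced universal hash family if it has the following properties.
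\begin{description}
\item[(C1)] $\Pr[f_S(l)=f_S(l')]\le1/\sM'$ whenever $l\neq l'$.
\item[(C2)] Every set $f_s^{-1}(m)$ has $\sL_2:=\sL_1/\sM'$ elements.
\end{description}
The message $M'$ is uniform and independent of $S$.
Alice transmits a uniformly chosen element of $f_S^{-1}(M')$, and Eve learns $S$.

For a family of operators $K=(K_l)_{l\in\ca{L}}$, define the linear expression
\begin{align}
\Delta_{s,m}(K):=\sum_{l:f_s(l)=m}K_l-\frac{1}{\sM'}\sum_{l\in\ca{L}}K_l .
\end{align}
By (C2), the $m$-th diagonal block of $\tau_{M'E|S=s}-P_{\ca{M}'}\otimes\tau_{E|S=s}$ is $\Delta_{s,m}(W_E)/\sL_1$.
Hence the leakage is
\begin{align}
\bar{d}(M';ES)=\frac{1}{\sL_1}\,\ex{S}\sum_{m}\norm{\Delta_{S,m}(W_E)}_1.\label{leak}
\end{align}

\subsection{Finite-length analysis for general wire-tap channel}\label{S3B}
Inequality \eqref{main} below is \cite[Theorem 1]{WLH}.

\begin{theorem}\label{T1}
Let $W_E$ be a cq channel, let $\ca{L}\subset\ca{X}$, and let $\{f_s\}$ satisfy (C1) and (C2).
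For every $0<t\le1$ and every state $\sigma$ of $E$,
\begin{align}
\bar{d}(M';ES)^{1+t}\le\frac{2^{1-t}}{\sL_2^{\,t}}\cdot\frac{1}{\sL_1}\sum_{l\in\ca{L}}\Xi_{1+t}(W_E(l)\|\sigma).\label{fixed}
\end{align}
Consequently,
\begin{align}
\bar{d}(M';ES)\le\min_{0\le t\le1}2^{\frac{1-t}{1+t}}\,2^{\frac{t}{1+t}\left(-\log\sL_2+\tilde{I}^{\downarrow}_{1+t}(X;E|W_E\times P_{\ca{L}})\right)}.\label{main}
\end{align}
\end{theorem}

We obtain the theorem from the following moment inequality.

\begin{lemma}\label{L1}
Assume (C1). For positive semidefinite operators $K_l$ and $0<t\le1$,
\begin{align}
\ex{S}\sum_m\tr|\Delta_{S,m}(K)|^{1+t}\le2^{1-t}\sum_l\tr K_l^{1+t}.\label{moment}
\end{align}
\end{lemma}

\begin{proof}
For every positive semidefinite family $K$, we have
\begin{align}
\ex{S}\sum_m\norm{\Delta_{S,m}(K)}_1&\le2\sum_l\tr K_l,\label{one}\\
\ex{S}\sum_m\tr\Delta_{S,m}(K)^2&=\sum_{l,l'}\Big(\Pr[f_S(l)=f_S(l')]-\frac{1}{\sM'}\Big)\tr K_lK_{l'}\le\sum_l\tr K_l^2.\label{two}
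\end{align}
The first line is the triangle inequality.
In the second, the terms with $l\ne l'$ are nonpositive, by (C1) and $\tr K_lK_{l'}\ge0$.
This settles $t=1$, so let $0<t<1$.

For $\lambda>0$ and real $x$, consider Huber's function
\begin{align}
h_\lambda(x):=\min_{a+b=x}\big(a^2+2\lambda|b|\big)=
\begin{cases}
x^2,&|x|\le\lambda,\\
2\lambda|x|-\lambda^2,&|x|>\lambda.
\end{cases}
\end{align}
For Hermitian operators $F$ and $F'$, taking matrix elements in an eigenbasis of $F+F'$ gives
\begin{align}
\tr h_\lambda(F+F')\le\sum_i\big(F_{ii}^2+2\lambda|F'_{ii}|\big)\le\tr F^2+2\lambda\norm{F'}_1.\label{split}
\end{align}

Now cut the eigenvalues of each $K_l$ at $2\lambda$. That is, put $K_l^{\lo}:=\min(K_l,2\lambda)$ and $K_l^{\hi}:=K_l-K_l^{\lo}$.
Both parts are positive semidefinite.
Apply \eqref{split} with $F=\Delta_{s,m}(K^{\lo})$ and $F'=\Delta_{s,m}(K^{\hi})$, and then use \eqref{two} for $K^{\lo}$ and \eqref{one} for $K^{\hi}$:
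\begin{align}
\ex{S}\sum_m\tr h_\lambda\big(\Delta_{S,m}(K)\big)\le\sum_l\tr\big[(K_l^{\lo})^2+4\lambda K_l^{\hi}\big]=\sum_l\tr h_{2\lambda}(K_l).\label{key}
\end{align}
Finally, with $c_t:=\frac{2}{t}-\frac{1}{1+t}+\frac{1}{1-t}>0$, direct integration gives
\begin{align}
\int_0^\infty h_\lambda(x)\,\lambda^{t-2}\,d\lambda=c_t|x|^{1+t},\qquad
\int_0^\infty h_{2\lambda}(x)\,\lambda^{t-2}\,d\lambda=2^{1-t}c_t|x|^{1+t}.
\end{align}
Integrating the two ends of \eqref{key} against $\lambda^{t-2}d\lambda$ and cancelling $c_t$ proves \eqref{moment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume that the right-hand side of \eqref{fixed} is finite and work on the support of $\sigma$.
Put $\gamma:=\frac{t}{2(1+t)}$ and $K_l:=\sigma^{-\gamma}W_E(l)\sigma^{-\gamma}$.
Since $2\gamma+\frac{1}{1+t}=1$ and $\norm{\sigma^\gamma}_{1/\gamma}=1$, H\"older's inequality gives
\begin{align}
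\norm{\Delta_{s,m}(W_E)}_1=\norm{\sigma^{\gamma}\Delta_{s,m}(K)\sigma^{\gamma}}_1\le\norm{\Delta_{s,m}(K)}_{1+t}.
\end{align}
By \eqref{leak}, the convexity of $x\mapsto x^{1+t}$, and Lemma \ref{L1},
\begin{align}
\big(\sL_2\,\bar{d}(M';ES)\big)^{1+t}
\le\ex{S}\frac{1}{\sM'}\sum_m\norm{\Delta_{S,m}(K)}_{1+t}^{1+t}
\le\frac{2^{1-t}}{\sM'}\sum_l\Xi_{1+t}(W_E(l)\|\sigma).
\end{align}
This is \eqref{fixed}, because $\sM'=\sL_1/\sL_2$.
Taking the infimum over $\sigma$ gives the bound in \eqref{main} for each $t>0$.
For $t=0$, that bound is the trivial inequality $\bar{d}\le2$.
\end{proof}

\begin{remark}
Condition (C2) was used only in \eqref{leak}.
Replacing $W_E(l)$ by the blocks of an arbitrary cq state $\tau_{LE}$, the same lines show that
\begin{align}
\ex{S}\norm{\tau_{f_S(L)E}-P_{\ca{M}'}\otimes\tau_E}_1\le2^{\frac{1-t}{1+t}}\,2^{\frac{t}{1+t}\left(\log\sM'-\tilde{H}^\uparrow_{1+t}(L|E|\tau_{LE})\right)}
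\end{align}
for $0<t\le1$ and an independent seed.
Thus Dupuis's privacy amplification bound holds under (C1) alone, with its constant unchanged.
\end{remark}

\subsection{Finite-length analysis for symmetric wire-tap channel}
Call $W_E$ symmetric if $\ca{X}$ is a group and $W_E(x)=U_x\rho_0U_x^\dagger$ for a state $\rho_0$ and a projective unitary representation $\{U_x\}$.
The next statement is the secrecy part of \cite[Theorem 2]{WLH}.
There it is derived from a minimax identity \cite{MO} and concavity in the input distribution.
Here it is an average of \eqref{fixed}.

\begin{theorem}\label{T2}
For $n$ uses of a symmetric cq channel $W_E$, any $\ca{L}\subset\ca{X}^n$, and any family satisfying (C1) and (C2),
\begin{align}
\bar{d}(M';E^nS)\le\min_{0\le t\le1}2^{\frac{1-t}{1+t}}\,2^{\frac{t}{1+t}\left(-\log\sL_2+n\tilde{I}^{\downarrow}_{1+t}(X;E|W_E\times P_{\ca{X}})\right)}.
\end{align}
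\end{theorem}

\begin{proof}
Let $0<t\le 1$ and let $\sigma$ be a state of $E$.
For each $x^n\in\ca{X}^n$, inequality \eqref{fixed} with the reference state $\bigotimes_iU_{x_i}^\dagger\sigma U_{x_i}$ reads
\begin{align}
\bar{d}(M';E^nS)^{1+t}\le\frac{2^{1-t}}{\sL_2^{\,t}}\cdot\frac{1}{\sL_1}\sum_{l\in\ca{L}}\prod_{i=1}^n\Xi_{1+t}(W_E(x_il_i)\|\sigma).
\end{align}
For every $l$, the uniform average of the product over $x^n$ is $\big(\sum_xP_{\ca{X}}(x)\Xi_{1+t}(W_E(x)\|\sigma)\big)^n$.
Now take the infimum over $\sigma$ and use \eqref{defI}.
\end{proof}

\section{Error verification}\label{S4}
Let $q$ be a prime power.
For $V\in\FF_q^{d_1+d_2-1}$, let $T_{d_1,d_2}(V)$ be the $d_1\times d_2$ Toeplitz matrix with entries $V_{i-j+d_2}$.
We need the following standard property.
\begin{description}
\item[(T)] If $V$ is uniform and $v\in\FF_q^{d_2}$ is nonzero, then $T_{d_1,d_2}(V)v$ is uniform on $\FF_q^{d_1}$.
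\end{description}
Indeed, let $j$ be the smallest index with $v_j\ne0$.
The $i$-th entry of $T_{d_1,d_2}(V)v$ is $v_jV_{i-j+d_2}$ plus a combination of entries of $V$ with smaller indices.
It is therefore uniform given the preceding entries.

Suppose that Alice holds a uniform pair $M'=(Y,M)\in\FF_q^{n_3}\times\FF_q^{n_2}$ and Bob holds an estimate $(\hat{Y},\hat{M})$.
In the verification step of \cite{WLH}, Alice announces a uniform seed $S'\in\FF_q^{n_2+n_3-1}$ together with
\begin{align}
C:=Y+T_{n_3,n_2}(S')M.\label{tagC}
\end{align}
Bob accepts if and only if $\hat{Y}+T_{n_3,n_2}(S')\hat{M}=C$.

\begin{lemma}\label{L2}
(i) If $S'$ is independent of $(Y,M,\hat{Y},\hat{M})$, then $\epsilon_B\le q^{-n_3}$.
(ii) If $E'$ is a quantum system and $S'$ is independent of $M'E'$, then $d(M;E'S'C)\le\bar{d}(M';E')$.
\end{lemma}

\begin{proof}
Given $(y,m,\hat{y},\hat{m})$ with $m\ne\hat{m}$, Bob accepts when $T_{n_3,n_2}(S')(m-\hat{m})=\hat{y}-y$.
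By (T), this has probability $q^{-n_3}$, which gives (i).

For (ii), append $S'$ to both $\tau_{M'E'}$ and $P_{\ca{M}'}\otimes\tau_{E'}$, and replace $(Y,M)$ by $(C,M)$.
For each value of $S'$, this replacement is a permutation, so it preserves both the trace norm and the uniform distribution.
The first state becomes $\tau_{ME'S'C}$.
In the second, $M$ remains uniform and independent of $E'S'C$.
\end{proof}

\section{Detailed analysis for private dense coding}\label{S5}
\subsection{Protocol construction}
We recall the protocol $P(\varphi,n_2,n_3,q)$ of \cite{WLH}.
Let $\varphi$ be an error correcting code for $n$ uses of the channel $g\mapsto\Lambda_A(U_g\tau_{AB}U_g^\dagger)$, with average error probability $\epsilon(\varphi)$.
Its codeword set $\ca{L}\subset G^n$ has $q^{n_1}$ elements, where $n_1\ge k:=n_2+n_3$.
Identify $\ca{L}$ with $\FF_q^k\times\FF_q^{n_1-k}$ by any bijection, put $\ca{M}':=\FF_q^k$, and define
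\begin{align}
f_s(u,v):=u+T_{k,n_1-k}(s)v,\qquad s\in\FF_q^{n_1-1}.\label{toep}
\end{align}
Condition (C2) holds with $\sL_2=q^{n_1-k}$, since $u$ is determined by $v$ and the hash value.
Condition (C1) also holds: distinct inputs with the same $v$ never collide, and inputs with different $v$ collide with probability $q^{-k}$ by (T).

\begin{description}
\item[Encoding] Alice draws $S$, $S'$, and $Y$ uniformly, independently of each other and of $M$.
She picks $L=(g_1,\ldots,g_n)$ uniformly from $f_S^{-1}(Y,M)$, applies $U_{g_1}\otimes\cdots\otimes U_{g_n}$, and transmits $A^n$.
\item[Reception] Bob measures with the decoder of $\varphi$, obtains $\hat{L}$, and announces that he has finished.
\item[Public communication] Only then does Alice announce $S$, $S'$, and the value $C$ in \eqref{tagC}.
\item[Verification] Bob sets $(\hat{Y},\hat{M}):=f_S(\hat{L})$ and performs the test of Section \ref{S4}.
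\end{description}

\subsection{Performance of the PDC protocol}
The following is \cite[Theorem 3]{WLH}, with the prefactor corrected as explained in Remark \ref{R2}.

\begin{theorem}\label{T3}
For the preshared state $\tau_{ABE}^{\otimes n}$ and a uniform message, the protocol $P(\varphi,n_2,n_3,q)$ satisfies $\epsilon_C\le\epsilon(\varphi)$, $\epsilon_B\le q^{-n_3}$, and
\begin{align}
\epsilon_E\le\min_{0\le t\le1}2^{\frac{1-t}{1+t}}\,2^{\frac{tn}{1+t}\left(-\frac{n_1-n_2-n_3}{n}\log q+\log d_A-\tilde{H}^{\uparrow}_{1+t}(A|E|\tau_{AE})\right)}.\label{pdc}
\end{align}
\end{theorem}

\begin{remark}\label{R2}
The arXiv text of \cite{WLH} prints the prefactor as $2^{-\frac{1-t}{1+t}}$ in its Theorem 3 and as $2^{-\frac{2t}{1+t}}$ in the proof.
Its Theorems 1 and 2, from which that bound is taken, have $2^{\frac{1-t}{1+t}}$.
Appendix \ref{AppB} shows that the statement is false with either of the two smaller prefactors.
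\end{remark}

\begin{proof}[Proof of Theorem \ref{T3}]
The codeword $L$ is uniform by (C2), and Bob accepts whenever $\hat{L}=L$. Hence $\epsilon_C\le\epsilon(\varphi)$.
The seed $S'$ is not used until Bob has measured, so it is independent of $(Y,M,\hat{Y},\hat{M})$ whatever Eve does to the transmitted systems.
Lemma \ref{L2}(i) then gives $\epsilon_B\le q^{-n_3}$.

Under interception, Eve's channel is $g\mapsto U_g\tau_{AE}U_g^\dagger$.
For $0<t\le1$ and a state $\sigma$ of $E$, use \eqref{fixed} with the reference state $(d_A^{-1}I_A\otimes\sigma)^{\otimes n}$.
This state commutes with Alice's unitaries, so all codewords contribute the same term:
\begin{align}
\bar{d}(M';A^nE^nS)^{1+t}\le2^{1-t}q^{-t(n_1-k)}\Big(d_A^{\,t}\,\Xi_{1+t}(\tau_{AE}\|I_A\otimes\sigma)\Big)^n.
\end{align}
Lemma \ref{L2}(ii) with $E'=A^nE^nS$ gives $\epsilon_E\le\bar{d}(M';A^nE^nS)$.
Taking the infimum over $\sigma$ and using \eqref{defH} yields \eqref{pdc}, the case $t=0$ being trivial.
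\end{proof}

\section{Conclusion and discussion}\label{S6}
We have reduced the finite-length leakage bound of \cite{WLH} to inequality \eqref{key}, which compares Huber's function before and after hashing.
Compared with \cite{Dupuis}, the proof keeps H\"older's inequality and the two endpoint estimates, and replaces the dual operators, complex powers, and three-line theorem by a scalar integral.
Compared with \cite{RT,RC}, it needs no smooth entropy, Bures inner product, convex duality, or data-processing inequality.
Because both parts of a truncated positive operator are positive, it covers every family allowed by (C1) and (C2) with no further argument.
Quoting the Riesz--Thorin theorem for Schatten norms would not replace Lemma \ref{L1}, since that theorem needs \eqref{two} on a whole linear space.

The simplification concerns the sandwiched bound stated in \cite{WLH}.
We do not recover the sharper bounds with measured entropies in \cite{RT,RC}.
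Nor have we revisited the other results of \cite{WLH}, which concern the choice of $\varphi$, the capacity, and the estimation of an unknown state.

\appendix

\section{Role of positivity in the second moment}\label{AppA}
If (C1) holds with equality for all distinct pairs, then \eqref{two} is valid for all Hermitian families.
However, a balanced family with $\sM'>1$ never has this property.
Indeed, summing the collision probabilities over all $l'$ would give $\sL_2=1+(\sL_1-1)/\sM'$, which forces $\sM'=1$.

The following balanced family violates \eqref{two} for a Hermitian input.
Let $\sM'\ge4$ be even, and let $\ca{L}$ consist of two halves with $\sM'$ elements each.
With probability $1-1/\sM'$, choose a uniformly random perfect matching inside each half.
Otherwise, choose a uniformly random perfect matching between the halves.
Give the $\sM'$ resulting pairs distinct hash values.
All probabilities are rational, so a uniform seed can make these choices.
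Condition (C2) holds with $\sL_2=2$.
Two distinct inputs collide with probability $1/\sM'$ if they lie in the same half, and with probability $1/(\sM')^2$ otherwise, so (C1) holds.

Take the scalars $K_l=1$ on one half and $K_l=-1$ on the other, so that $\sum_lK_l^2=2\sM'$.
The sum $\sum_m\Delta_{S,m}(K)^2$ equals $4\sM'$ with probability $1-1/\sM'$ and vanishes otherwise.
Its mean exceeds $2\sM'$, and the mean of its square root exceeds $\sqrt{2\sM'}$.
In particular, this family is not $1$-randomizing in the sense of \cite[Definition 4]{Dupuis}, which is the hypothesis under which \cite[Theorem 8]{Dupuis} gives the constant in \eqref{main}.
Theorem \ref{T1} applies to it nevertheless.

This issue concerns the general statement of the leakage bound.
For the particular family \eqref{toep}, the coefficient matrix in \eqref{two} is an orthogonal projection, so positivity is not needed there.

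\section{Prefactor in the secrecy bound}\label{AppB}
Let $d_A=q$ be prime, let $G=\FF_q^2$ act by the Weyl--Heisenberg representation, and let $\tau_{AE}$ be maximally entangled.
The states $U_g\tau_{AE}U_g^\dagger$ are mutually orthogonal.
After interception, Eve therefore identifies $L$, and she computes $M$ once $S$ is announced.
The test that compares her result with the register $M$ succeeds with probability $1$ on $\tau_{M\bar{E}}$, and with probability $1/|\ca{M}|$ on every state $P_{\ca{M}}\otimes\sigma_{\bar{E}}$.
Hence $\epsilon_E\ge2(1-1/|\ca{M}|)>1$ when $|\ca{M}|\ge3$.
At $t=0$, the two smaller prefactors in Remark \ref{R2} would give $\epsilon_E\le1/2$ and $\epsilon_E\le1$, respectively.

\end{document}
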